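# Sharp $L^p$ Error Bounds for Learning with Vector-Valued Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lanthaler and Nelsen showed that $\sqrt N$ vector-valued random features, trained on $N$ noisy samples, reach squared $L^2$ error $N^{-1/2}$ with no logarithmic loss. This paper determines how far the error norm can be strengthened. The same guarantee is achievable in $L^p$ over the inputs if and only if $p<4$. For every $p>2$, the minimax $p$-th moment of the error of a model with $M$ features has exact order $M^{-p/2}+N^{-p/4}+N^{-1}\log N$, whatever the input and output dimensions. Training with the $L^p$ loss does not reach this order. For every convex loss of the residual, even with the best ridge parameter in hindsight, the worst-case error is at least of order $M^{-1}+N^{-p/(p+2)}$, which the square loss already attains. The optimal order is attained by a convex program that couples the samples. With auxiliary features, it is also attained by pointwise spectral thresholding of the labels.

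## 1 Introduction

A random feature model (RFM) approximates a map $\mathcal G\colon\mathcal X\to\mathcal Y$ by a linear combination of $M$ randomly drawn maps. Only $M$ scalars are trained, so the method remains practical when $\mathcal Y$ is a function space. Lanthaler and Nelsen [8] analyzed it for Hilbert-valued outputs. They proved that ridge regression with $M\simeq\sqrt N$ features has mean squared error $O(N^{-1/2})$ when $\mathcal G$ lies in the associated reproducing kernel Hilbert space (RKHS). Their bound is uniform over all bounded features and all input distributions.

A mean squared error of this size allows the model to be wrong by a constant on a fraction $N^{-1/2}$ of the inputs. To exclude this, one needs higher moments of the error. The conclusion of [8] suggests that other losses, in particular the $L^p$ loss, might lead to improved rates. We answer two questions prompted by that suggestion. In which $L^p$ norms can $\mathcal G$ be recovered at the same rate and with the same number of features? Does a change of loss achieve this?

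**Related work.** For scalar outputs, the number of features known to suffice for squared error $N^{-1/2}$ fell from $N$ [16] to $\sqrt N\log N$ [17], before [8] removed the logarithm. This rate is the capacity-independent case of the minimax theory in [2]. Later work treats spectral filters for operator-valued features [12], as well as misspecification and heavy tails [20]. The rates in [8, 12, 17, 20] are for the $L^2$ error.

Stronger norms have been studied for kernel methods. Interpolation-norm bounds [7, 10] imply $L^p$ bounds by embedding. Without extra hypotheses on the kernel, they give $N^{-1/2}$ for the $p$-th moment of the error. So does combining the error bound and the coefficient bound of [8]. Spectrum-dependent bounds in $L^\infty$ appear in [3].

The closest ideas come from classical nonparametric regression. Nemirovski [11] showed that $L^p$ rates over Sobolev balls have an elbow and that linear estimators can be suboptimal. He reached the optimal rates with multiscale constraints on the residuals. Thresholding [4, 5] and local bandwidth selection [9] serve the same purpose. Our exponents in $N$ are the formal limits of the classical ones for $H^s(0,1)$ as $s\downarrow1/2$, and our two estimators adapt the ideas of [11] and [5]. The classical proofs use intervals, wavelets, or coordinates, none of which a general RKHS supplies. We know of no earlier sharp $L^p$ result that holds for all bounded features, identifies the number of features, or rules out all convex losses.

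**Contributions.** Let $2<p<\infty$. Table 1 summarizes the following results.

- **(C1)** We prove an $L^p$ error bound that allows misspecification, for an estimator that uses only the $M$ sampled features (Thm. 3.3).
- **(C2)** We match it with a lower bound, including the logarithm that appears at $p=4$ (Thm. 3.4).
- **(C3)** We construct examples on which every convex loss is polynomially suboptimal in both $M$ and $N$. We also show that the square loss is, up to constants, the best such loss (Thm. 3.6).
- **(C4)** We attain the optimal order with one eigendecomposition and one convex fit, at the cost of auxiliary features during training (Thm. 3.8).

**Outline.** Sect. 2 fixes the setting and Sect. 3 states the results. Sect. 4 explains the proof of the general bound, and Sect. 5 concludes. The supplementary material (**SM**) contains all remaining proofs.

*Table 1: Bounds on the $p$-th moment of the error. The last three rows are sharp in both of the last two columns.*

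| Source | Method | $M$ | Error |
|---|---|---|---|
| Consequence of [8] | square loss | $\sqrt N$ | $N^{-1/2}$ |
| Thm. 3.6 | best convex loss | $N^{p/(p+2)}$ | $N^{-p/(p+2)}$ |
| Thm. 3.4, $p<4$ | best method | $\sqrt N$ | $N^{-p/4}$ |
| Thm. 3.4, $p\ge4$ | best method | $(N/\log N)^{2/p}$ | $N^{-1}\log N$ |

## 2 Preliminaries

**Notation.** The input space $\mathcal X$ is an infinite Polish space. The output space $\mathcal Y\neq\{0\}$ is a real separable Hilbert space. We fix $p\in(2,\infty)$, take $N\ge3$, and set
$$\varepsilon_N:=\max\{N^{-p/4},\,N^{-1}\log N\}.$$
Constants hidden in $\lesssim$, $\gtrsim$ and $\simeq$ depend only on $p$. The space $\mathcal Y^N$ has inner product $\sum_n\langle z_n,z_n'\rangle$, and we write $\|z\|_{p,N}^p:=\frac1N\sum_n\|z_n\|^p$.

**Random features and reproducing kernel Hilbert spaces.** Given $\varphi\colon\mathcal X\times\Theta\to\mathcal Y$ and iid parameters $\theta_m\sim\mu$, independent of the data, put
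$$\Phi(u;\alpha):=\frac1M\sum_{m=1}^M\alpha_m\varphi(u;\theta_m),\qquad \|\alpha\|_M^2:=\frac1M\sum_{m=1}^M\alpha_m^2 .$$
The RKHS $\mathcal H$ consists of the maps $\mathbb E_\theta[a(\theta)\varphi(\cdot\,;\theta)]$ with $a\in L^2_\mu$. The norm of such a map is the least possible $\|a\|_{L^2_\mu}$. For an input distribution $\nu$, the error we study is
$$\mathscr R_p(\alpha;\mathcal G):=\mathbb E_{u\sim\nu}\|\mathcal G(u)-\Phi(u;\alpha)\|^p .$$

Let $T_u\alpha:=\Phi(u;\alpha)$. If $\|\varphi\|\le1$, then $T_u\colon(\mathbb R^M,\|\cdot\|_M)\to\mathcal Y$ has Hilbert–Schmidt norm at most one. For data $(u_n,y_n)_{n\le N}$, write $T_n:=T_{u_n}$, $\mathsf T\alpha:=(T_n\alpha)_n$, $\mathbf y:=(y_n)_n$ and $\mathbf g:=(\mathcal G(u_n))_n$.

**Training objectives.** We compare two ways to choose the coefficients.

**Definition 2.1 (Convex loss).** For a continuous convex $\ell\colon\mathcal Y\to\mathbb R$ and $\lambda>0$, let $\hat\alpha_{\ell,\lambda}$ be the minimizer of
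$$\frac1N\sum_{n=1}^N\ell\big(y_n-\Phi(u_n;\alpha)\big)+\lambda\|\alpha\|_M^2 .$$

This includes the square, $L^p$, Huber and $\epsilon$-insensitive losses.

**Definition 2.2 ($L^p$ loss with a dead zone).** For a closed convex symmetric set $\mathcal C\subset\mathcal Y^N$, let $\hat\alpha_{\mathcal C}$ minimize
$$\min_{z\in\mathcal C}\|\mathbf y-\mathsf T\alpha-z\|_{p,N}^p\qquad\text{over }\|\alpha\|_M\le2 .$$

This objective is also convex, but in general it is not a sum over samples.

## 3 Main results

### 3.1 Assumptions

**Assumption 3.1 (Features and target).** The map $\varphi$ is measurable and $\|\varphi(u;\theta)\|\le1$. The target is $\mathcal G=\mathcal G_{\mathcal H}+\rho$, where $\|\mathcal G_{\mathcal H}\|_{\mathcal H}\le1$ and $\rho\in L^p_\nu(\mathcal X;\mathcal Y)$.

**Assumption 3.2 (Data).** The pairs $(u_n,y_n)$ are iid with $u_n\sim\nu$ and $y_n=\mathcal G(u_n)+\eta_n$. The noise satisfies $\mathbb E[\eta_n\mid u_n]=0$ and $\mathbb E[e^{\|\eta_n\|}\mid u_n]\le2$.

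Other norm and noise bounds reduce to these by rescaling. The noise may be unbounded and may depend on the input. Our subexponential bound is conditional on the input, as in [2, 12], whereas the one in [8] is unconditional.

Let $\mathfrak P$ be the class of all problems, consisting of $\varphi,\mu,\nu,\mathcal G$ and a noise law, that satisfy both assumptions with $\rho=0$.

### 3.2 General error bound

**Theorem 3.3 ($L^p$ error bound).** *Let Assumptions 3.1 and 3.2 hold. Let $\mathcal C$ be the set in Def. 4.3, which depends only on the values $\varphi(u_n;\theta_m)$. Then, for all $M$ and $N$,*
$$\mathbb E\,\mathscr R_p(\hat\alpha_{\mathcal C};\mathcal G)\lesssim\|\rho\|_{L^p_\nu}^p+M^{-p/2}+N^{-p/4}+\frac{\log N}{N}.$$

None of the last three terms can be improved.

**Theorem 3.4 (Minimax error).** *Let $\widehat{\mathcal G}$ range over all learning rules that return a linear combination of $M$ features. Then*
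$$\inf_{\widehat{\mathcal G}}\ \sup_{\mathfrak P}\ \mathbb E\|\mathcal G-\widehat{\mathcal G}\|_{L^p_\nu}^p\simeq M^{-p/2}+N^{-p/4}+\frac{\log N}{N}.$$
*The lower bound holds even if the rule knows everything except $\mathcal G$ and selects its features after seeing the data. Its last two terms apply to arbitrary estimators. Moreover, for every estimator there is a problem on which $\|\mathcal G-\widehat{\mathcal G}\|_{L^p_\nu}^p\gtrsim N^{-1}\log N$ with probability at least $1/2$.*

**Consequences.** Taking the power $2/p$ gives the exact range of the guarantee in [8].

**Corollary 3.5 (Threshold at $p=4$).** *If $p<4$ and $M\ge\sqrt N$, then uniformly over $\mathfrak P$,*
$$\mathbb E\|\mathcal G-\Phi(\cdot\,;\hat\alpha_{\mathcal C})\|_{L^p_\nu}^2\lesssim N^{-1/2}.$$
*If $p\ge4$, no estimator satisfies this bound. The best order is then $(N^{-1}\log N)^{2/p}$, and $M\simeq(N/\log N)^{2/p}$ features attain it.*

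### 3.3 Lower bound for convex losses

**Theorem 3.6 (No convex loss improves on the square loss).** *There are an absolute constant $c>0$ and an integer $N_0(p)$ such that the following statements hold for all $M\ge1$ and $N\ge N_0(p)$.*

*(i) For every continuous convex $\ell$, some problem in $\mathfrak P$ satisfies, with probability at least $c$,*
$$\inf_{\lambda>0}\mathscr R_p(\hat\alpha_{\ell,\lambda};\mathcal G)\gtrsim M^{-1}+N^{-p/(p+2)} .$$

*(ii) For $\ell=\|\cdot\|^2$ and $\lambda=M^{-1}+N^{-p/(p+2)}$, every problem in $\mathfrak P$ satisfies $\mathbb E\,\mathscr R_p(\hat\alpha_{\ell,\lambda};\mathcal G)\lesssim\lambda$.*

The examples in (i) use one fixed noise law, and $\ell$ may be tailored to that law and to $M$, $N$ and $p$. The infimum is taken after the data are drawn, so cross-validating $\lambda$ does not help. To reach accuracy $h$ in $L^p_\nu$, a convex loss needs order $h^{-p}$ features, although $h^{-2}$ suffice.

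**Example 3.7 (Fraction of badly predicted inputs).** Take $M\simeq\sqrt N$, and call an input *bad* if the error there is at least $1/4$. The proof of Thm. 3.6 shows that, for every convex loss, the bad inputs can have measure of order $N^{-1/2}$. By Thm. 3.3 with $p=4$ and Markov's inequality, their expected measure for $\hat\alpha_{\mathcal C}$ is $O(N^{-1}\log N)$ with the same features. The proof of Thm. 3.4 shows that this order is optimal.

### 3.4 A tractable estimator

The set $\mathcal C$ is defined by very many constraints, and we do not claim that $\hat\alpha_{\mathcal C}$ can be computed efficiently. With more features during training, there is a simple alternative.

Draw $M'\ge1/\varepsilon_N$ auxiliary features, for example $M'=N$. Let $\mathsf T'$ be their sampling operator and $\mathsf K:=\mathsf T'\mathsf T'^*$ their kernel matrix. Set
$$j_0:=\lceil\log_2(N\varepsilon_N)\rceil\ \le\ J:=\lceil\tfrac12\log_2N\rceil,\qquad t_j:=8p\sqrt{2^{-j}(J-j)} .$$
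For $j_0\le j<J$, let $P_j$ be the spectral projection of $\mathsf K$ for $[2^j,2^{j+1})$. Let $P_J$ be the one for $[2^J,\infty)$. Write $\sigma_t(z):=(1-t/\|z\|)_+z$ for soft thresholding in $\mathcal Y$, and let $\Pi$ be the projection onto the unit ball. Define denoised labels by
$$\tilde y_n:=\Pi\Big(\sum_{j=j_0}^J\sigma_{t_j}\big((P_j\mathbf y)_n\big)\Big).$$
Thus each spectral band is thresholded separately at each training input.

**Theorem 3.8 (Denoise, then fit).** *Let $\tilde\alpha$ minimize $\|\tilde{\mathbf y}-\mathsf T\alpha\|_{p,N}$ over $\|\alpha\|_M\le2$. Every problem in $\mathfrak P$ satisfies $\mathbb E\,\mathscr R_p(\tilde\alpha;\mathcal G)\lesssim M^{-p/2}+\varepsilon_N$.*

The projections come from the eigendecomposition of the $M'\times M'$ matrix $\mathsf T'^*\mathsf T'$. The auxiliary features are discarded after training.

The proof also explains the exponent four. At input $u_n$, band $j$ carries signal at most $2^{j/2}S_n$ and noise of order $2^{-j/2}$, where $\mathbb E\sum_nS_n^2\lesssim1$. These balance at an error of order $S_n^{1/2}$, whose fourth powers have bounded expected sum.

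## 4 Proof outline for the main theorem

We compare $\hat\alpha_{\mathcal C}$ with a reference vector $\alpha^\star$, first on the training inputs and then under $\nu$. The statements below are proved in **SM** C.

### 4.1 Bounding the approximation error

We use the truncation of [8, Lem. 4.3], with a random truncation level so that the norm constraint always holds.

**Lemma 4.1 (Approximator).** *There is $\alpha^\star$, depending only on $\mathcal G_{\mathcal H}$ and the features, such that $\|\alpha^\star\|_M\le2$ and*
$$\mathbb E\|\mathcal G_{\mathcal H}(u)-\Phi(u;\alpha^\star)\|^q\le C_qM^{-q/2}\qquad\text{for all }u\in\mathcal X,\ q\ge2 .$$

### 4.2 Bounding the empirical error

We count the errors at each level in $\Lambda:=\{1,\frac12,\frac14,\dots\}\cap[N^{-1/4},1]$. For $0\le x\le4$,
$$x^p\lesssim N^{-p/4}+\sum_{h\in\Lambda}h^p\mathbf 1\{x>4h\}.\tag{4.1}$$
Put $L_h:=\log(eNh^4)\ge1$. The next lemma describes any coefficient vector at all levels, with a single budget shared between the levels. This sharing is what yields only one logarithm at $p=4$.

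**Lemma 4.2 (Multiscale nets).** *Given $T_1,\dots,T_N$, there are sets $\mathcal B_k\subset\mathbb R^M$, $k\ge0$, with $|\mathcal B_k|\le2^{2^k}$ and the following property. Whenever $\|\beta\|_M\le4$, one can choose $k(h)$ and $b_h\in\mathcal B_{k(h)}$ for each $h\in\Lambda$ so that*
$$\sum_{n=1}^N\|T_n(\beta-b_h)\|\,\mathbf 1\{\|T_n(\beta-b_h)\|>h\}\le h^{-3}\qquad\text{and}\qquad\sum_{h\in\Lambda}\frac{2^{k(h)}h^2}{L_h}\lesssim1 .\tag{4.2}$$

**Definition 4.3 (Dead zone).** For $b\in\mathcal B_k$ and $h\in\Lambda$, let $I:=\{n:\|T_nb\|>3h\}$ and $w_n:=T_nb/\|T_nb\|$ for $n\in I$. The set $\mathcal C$ consists of all $z\in\mathcal Y^N$ such that, for every $k$, $b$ and $h$,
$$\Big|\sum_{n\in I}\langle w_n,z_n\rangle\Big|\le\frac{h|I|}4+\frac{4x_k}h,\qquad x_k:=2^{k+1}+2\log N .\tag{4.3}$$

This set is large enough to contain the noise, yet it contains no model output that is large in $L^p$.

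**Proposition 4.4 (Empirical error).** *(i) The noise vector $\boldsymbol\eta:=(\eta_n)_n$ lies in $\mathcal C$ with probability at least $1-1/N$.*

*(ii) If $\|\beta\|_M\le4$ and $\mathsf T\beta\in2\mathcal C+r$ for some $r\in\mathcal Y^N$, then $\|\mathsf T\beta\|_{p,N}^p\lesssim\|r\|_{p,N}^p+\varepsilon_N$.*

### 4.3 Bounding the generalization gap

An additive gap of order $N^{-1/2}$, as in [8], would be too large here. We use a one-sided multiplicative comparison.

**Proposition 4.5 (From the sample to the population).** *There is a random variable $Z\ge0$ with $\mathbb EZ^2\lesssim\varepsilon_N^2$ such that*
$$\|\Phi(\cdot\,;\beta)\|_{L^p_\nu}^p\lesssim\|\mathsf T\beta\|_{p,N}^p+Z\|\beta\|_M^p\qquad\text{for all }\beta\in\mathbb R^M .$$

### 4.4 Combining the bounds

*Proof of Theorem 3.3.* Let $r^\star:=\mathbf g-\mathsf T\alpha^\star$ and $\beta:=\hat\alpha_{\mathcal C}-\alpha^\star$. Since $\alpha^\star$ does not depend on the data, Lem. 4.1 gives
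$$\mathbb E\|r^\star\|_{p,N}^p=\mathbb E\,\mathscr R_p(\alpha^\star;\mathcal G)\lesssim\|\rho\|_{L^p_\nu}^p+M^{-p/2}.$$

Suppose $\boldsymbol\eta\in\mathcal C$. We have $\mathbf y-\mathsf T\alpha^\star=\boldsymbol\eta+r^\star$. By optimality, $\mathbf y-\mathsf T\hat\alpha_{\mathcal C}=z+\hat r$ with $z\in\mathcal C$ and $\|\hat r\|_{p,N}\le\|r^\star\|_{p,N}$. Hence $\mathsf T\beta\in2\mathcal C+(r^\star-\hat r)$, and Prop. 4.4(ii) applies. If $\boldsymbol\eta\notin\mathcal C$, we use $\|\mathsf T\beta\|_{p,N}\le4$.

By Prop. 4.4(i), it follows that $\mathbb E\|\mathsf T\beta\|_{p,N}^p\lesssim\mathbb E\|r^\star\|_{p,N}^p+\varepsilon_N$. Prop. 4.5 and the triangle inequality finish the proof. ∎

## 5 Conclusion

The guarantee of squared error $N^{-1/2}$ from $\sqrt N$ features extends to $L^p$ exactly when $p<4$, and changing the samplewise convex loss cannot deliver this extension.

The lower bounds are worst-case statements whose examples depend on $M$ and $N$, so a fixed kernel may allow faster rates. They concern the recovery of $\mathcal G$, and we make no claim about the excess risk of the $L^p$ loss. It remains open whether the optimal order can be reached in polynomial time without auxiliary features.

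---

# Supplementary Material

## A Concentration of measure and covering

We use three published results. In this section, $C$ denotes an absolute constant.

**Theorem A.1 (Rosenthal and Bernstein inequalities [14, 15]).** *Let $\xi_i$ be independent centered random vectors in a separable Hilbert space. For $q\ge2$,*
$$\mathbb E\Big\|\sum_i\xi_i\Big\|^q\le C_q\Big[\Big(\sum_i\mathbb E\|\xi_i\|^2\Big)^{q/2}+\sum_i\mathbb E\|\xi_i\|^q\Big].$$
*If $\sum_i\mathbb E\|\xi_i\|^m\le\frac12m!\,vb^{m-2}$ for all integers $m\ge2$, then $\mathbb P\big(\|\sum_i\xi_i\|>\sqrt{2vx}+2bx\big)\le2e^{-x}$ for all $x\ge0$.*

Assumption 3.2 implies $\mathbb E[\|\eta_n\|^m\mid u_n]\le m!$. Let the operators $A_n$ be determined by the inputs and features. Conditionally on these, we obtain
$$\mathbb E\Big\|\sum_nA_n\eta_n\Big\|^q\le C_q\Big(\sum_n\|A_n\|^2\Big)^{q/2}.\tag{A.1}$$

**Theorem A.2 (Covering a Euclidean ball).** *Let $B$ be the unit ball of a finite-dimensional Euclidean space with standard Gaussian vector $\gamma$. Let $\|\cdot\|_*$ be another norm, and set $w:=\mathbb E\|\gamma\|_*$.*

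*(i) The ball $B$ has an $h$-net for $\|\cdot\|_*$ of cardinality at most $\exp(Cw^2/h^2)$.*

*(ii) There are sets $\mathcal B_k$ with $|\mathcal B_k|\le2^{2^k}$ such that $\sum_{k\ge0}2^k\operatorname{dist}_*(\beta,\mathcal B_k)^2\le Cw^2$ for every $\beta\in B$.*

Part (i) is the dual Sudakov inequality [13]. Part (ii) is Talagrand's bound $\gamma_{2,2}(B)\le C\sup_k2^{k/2}e_k(B)$ for 2-convex balls [18, Thm. 4.1.4], with the entropy numbers $e_k$ estimated by (i).

**Theorem A.3 (Kolmogorov–Rogozin–Esseen inequality [6]).** *For iid real random variables $X_1,\dots,X_N$ and $s>0$,*
$$\mathbb P\Big(\Big|\sum_nX_n\Big|\le s\Big)\le C\Big(N\,\mathbb E\min\{1,(X_1-X_2)^2/s^2\}\Big)^{-1/2}.$$

We apply Thm. A.2 to the following norm.

**Lemma A.4.** *Let $T_1,\dots,T_n\colon(\mathbb R^M,\|\cdot\|_M)\to\mathcal Y$ have Hilbert–Schmidt norm at most one, and define*
$$\|\beta\|_*:=\frac{\|\beta\|_M}{\sqrt M}+\inf\Big\{t>0:\frac1n\sum_{i=1}^ne^{\|T_i\beta\|^2/t^2}\le2\Big\}.$$
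*Then $\mathbb E\|\gamma\|_*\le4$ and $\max_i\|T_i\beta\|\le\sqrt{\log(2n)}\,\|\beta\|_*$.*

*Proof.* If $s_j$ are the singular values of $T_i$, then $\mathbb Ee^{\|T_i\gamma\|^2/4}=\prod_j(1-s_j^2/2)^{-1/2}\le\sqrt2$. Let $W:=\frac1n\sum_ie^{\|T_i\gamma\|^2/4}\ge1$. Jensen's inequality gives $\frac1n\sum_ie^{\|T_i\gamma\|^2/(4W)}\le W^{1/W}\le2$. Hence $\mathbb E\|\gamma\|_*\le1+2\,\mathbb E\sqrt W\le4$. The second claim follows by keeping one term of the sum. ∎

## B Proofs for Section 3

In the lower bounds, $\nu$ has finite support and the features vanish outside it. All outputs lie on a line in $\mathcal Y$, which we identify with $\mathbb R$. The noise is independent of the input and has density $e^{-2|x|}$, so Assumption 3.2 holds. Shifting this law by $t$ changes its density by a factor of at most $e^{2|t|}$. The corresponding Kullback–Leibler divergence is
$$2|t|+e^{-2|t|}-1\le2t^2.\tag{B.1}$$

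### B.1 Proof of Theorem 3.4

The upper bound is Thm. 3.3. The three lower bounds use standard constructions; compare [4].

*The term $M^{-p/2}$.* Let $d=2^k\in[2M,4M)$ and let $\nu$ be uniform on $\{\pm1\}^k$. Let the feature be a uniformly random character, and let $\mathcal G$ be the average of all $d$ characters. Then $\|\mathcal G\|_{\mathcal H}\le1$. Any combination of $M$ characters has squared $L^2_\nu$ error at least $(d-M)/d^2\ge1/(8M)$. The $L^p_\nu$ norm dominates the $L^2_\nu$ norm.

For the other two terms, let $\nu$ be uniform on $\{1,\dots,d\}$, let $\theta$ be uniform on $\{\pm1\}^d$, and let $\varphi(u;\theta):=\theta_u$. Then $\mathcal H=\mathbb R^d$ with the Euclidean norm.

*The term $N^{-p/4}$.* Take $d=\lceil4\sqrt N\rceil$ and draw $\mathcal G$ uniformly from $\{\pm d^{-1/2}\}^d$. By (B.1), flipping one sign changes the law of the data by a divergence of at most $8N/d^2\le1/2$. By Pinsker's inequality, every estimator gets each sign wrong with probability at least $1/4$. The expected error is therefore at least $d^{-p/2}/4$.

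*The term $N^{-1}\log N$.* Take $d=\lceil8N/\log N\rceil\ge8\sqrt N$, and let $\mathcal G$ be the indicator of a uniformly random point $j$. For each $j$, the divergence from the data law with target zero is at most $2N/d\le\frac14\log N$. By Fano's inequality, the largest coordinate of $\widehat{\mathcal G}$ differs from $j$ with probability at least
$$1-\frac{\frac14\log N+\log2}{\log d}\ge\frac12 .$$
On that event the error is at least $1/2$ at some point, and that point has mass $1/d$. ∎

### B.2 Proof of Theorem 3.6(i)

Let $\psi$ be the right derivative of $\ell$ on the output line. For a point $j$ in the support of $\nu$, set
$$D_j(t):=\sum_{n:\,u_n=j}\psi(\eta_n-t).$$
Write $f_j:=\Phi(j;\hat\alpha_{\ell,\lambda})$, $\tau:=2\lambda N$ and $K_{ij}:=\frac1M\sum_m\varphi(i;\theta_m)\varphi(j;\theta_m)$. The first-order optimality condition gives
$$\tau f=K\Psi,\tag{B.2}$$
where $\Psi_j$ is a sum of subgradients of $\ell$ at the residuals with $u_n=j$. Subgradients are monotone, so
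$$f_j-\mathcal G(j)>t\ \Rightarrow\ \Psi_j\le D_j(t),\qquad f_j-\mathcal G(j)<t\ \Rightarrow\ \Psi_j\ge D_j(t).\tag{B.3}$$

#### The term $M^{-1}$

In this example, fitting a rare input forces a small error on a common input. We show that every convex loss refuses this trade with constant probability.

*The example.* Let $b:=M^{-1/2}$ and $\kappa:=2^{-12}$. Put mass $q:=\kappa/M$ on the point $0$ and mass $1-q$ on the point $1$. List functions by their values at these two points. The feature equals $(0,1)$ with probability $1/(2M)$, and $(1,b)$ otherwise. The two targets
$$\mathcal G^\pm:=\pm(\tfrac12,0)=\pm\tfrac12\big[(1,b)-b(0,1)\big]$$
have squared RKHS norm at most $\frac12+\frac12=1$. With probability at least $1/2$, all $M$ features equal $(1,b)$. In that case $f=(a,ab)$ and $\tau a=\Psi_0+b\Psi_1$.

*A necessary condition for success.* Use the same inputs and noise for both targets. Suppose that some $\lambda$ gives $a>1/4$ for $\mathcal G^+$, and some $\lambda$ gives $a<-1/4$ for $\mathcal G^-$. By (B.3),
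$$D_0(\tfrac14)+bD_1(-\tfrac b4)<0<D_0(-\tfrac14)+bD_1(\tfrac b4).$$
Let $n_0(x)$ count the samples with $u_n=0$ and $x-\eta_n\in(-\frac14,\frac14]$. Let $n_1(x)$ count those with $u_n=1$ and $x-\eta_n\in(-\frac b4,\frac b4]$. In terms of the Stieltjes measure $d\psi\ge0$, the last display implies
$$b\int n_1\,d\psi<\int n_0\,d\psi.\tag{B.4}$$

*The condition fails with probability at least $1/2$.* Put $m(x):=Nqe^{-2|x|}$. Then $\mathbb En_0(x)\le m(x)$ and $b\,\mathbb En_1(x)\ge m(x)/(8\kappa)$. Let $U:=\{m\ge1/16\}$ and $V:=\int_Um\,d\psi<\infty$. We use three estimates.

- The function $n_0$ vanishes outside $U$, except with probability $1/8$. Indeed, if $U=[-x_0,x_0]$, a violation needs a sample at $0$ with $|\eta_n|\ge x_0-\frac14$. This has probability at most $e^{1/2}/16$. If $U$ is empty, then $Nq<1/16$.
- By Markov's inequality, $\int_Un_0\,d\psi\le8V$, except with probability $1/8$.
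- For $x\in U$, Chebyshev's inequality gives $\mathbb P\big(n_1(x)<\frac12\mathbb En_1(x)\big)\le4/\mathbb En_1(x)\le512\kappa=1/8$. So, except with probability $1/4$, such points $x$ have $m\,d\psi$-measure at most $V/2$. Then $b\int n_1\,d\psi\ge V/(32\kappa)\ge8V$.

Together these contradict (B.4) with probability at least $1/2$. The features are independent of the data. Hence, for one of the two targets and with probability at least $1/8$, the error at $0$ is at least $1/4$ for every $\lambda$. On that event $\inf_\lambda\mathscr R_p\ge4^{-p}\kappa/M$.

#### The term $N^{-p/(p+2)}$

Let $d:=\lceil N^{p/(p+2)}\rceil$. By the previous example, we may assume $M\ge C_1d$ for a large absolute constant $C_1$. We show that no penalty can both suppress the noise at $d$ points and preserve a spike at one further point.

*Step 1: the example.* Let $\nu$ be uniform on $\{0,\dots,d\}$, and put $\bar n:=N/(d+1)\le d^{2/p}$. With probability $1/2$, the feature is the indicator of $0$. Otherwise it vanishes at $0$ and has independent uniform signs at $1,\dots,d$. The target $\mathcal G:=\frac12\mathbf 1_{\{0\}}$ is the mean feature, so $\|\mathcal G\|_{\mathcal H}\le1$.

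The matrix $K$ is block diagonal. It has an entry $K_{00}\in[0,1]$ and a $d\times d$ block $K'$, which is the sample covariance of $M$ subgaussian vectors with covariance $\frac12\mathrm{Id}$. If $C_1$ is large enough, then $K'\succeq\frac14\mathrm{Id}$ with probability at least $1/2$ [19, Thm. 4.6.1].

*Step 2: consequences of a small error.* Let $\delta:=1/(8\sqrt{\bar n})$, and define
$$E_j(s):=\{D_j(\delta)\le s,\ D_j(-\delta)\ge-s\},\qquad F(s):=\frac1d\sum_{j=1}^d\mathbf 1_{E_j(s)} .$$
Suppose that $K'\succeq\frac14\mathrm{Id}$, and that some $\lambda$ gives $\sum_j|f_j-\mathcal G(j)|^p\le\epsilon^p$ with $\epsilon\le1/32$. Hölder's inequality and (B.2) yield
$$\frac1d\sum_{j\ge1}f_j^2\le\frac{\epsilon^2}{\bar n},\qquad\frac1d\sum_{j\ge1}\Psi_j^2\le\frac{16\tau^2\epsilon^2}{\bar n}.$$
By Markov's inequality, at least $7d/8$ indices $j\ge1$ satisfy both $|f_j|<\delta$ and $|\Psi_j|\le16\tau\epsilon/\sqrt{\bar n}$. At the spike, $\tau/4<\tau f_0=K_{00}\Psi_0\le\Psi_0$. By (B.3),
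$$F\big(16\tau\epsilon/\sqrt{\bar n}\big)\ge\tfrac78\qquad\text{and}\qquad0<\tau<4D_0(-\tfrac14).\tag{B.5}$$

*Step 3: the scale of the loss.* Define the deterministic number $s_0:=\inf\{s>0:\mathbb P(E_1(s))\ge3/4\}$. We claim that there are absolute constants $C_3,c_1>0$ such that, for large $N$,
$$\mathbb P\big(D_0(-\tfrac14)\le C_3\sqrt{\bar n}\,s_0\big)\ge c_1.\tag{B.6}$$

Fix $s>s_0$. By (B.1) and Pinsker's inequality, the laws of $D_1(\pm\delta)$ are within total variation $\sqrt{\bar n}\,\delta=1/8$ of the law of $D_1(0)$. Each of the events $\{D_1(0)\le s\}$ and $\{D_1(0)\ge-s\}$ therefore has probability at least $5/8$. It follows that $\mathbb P(|D_1(0)|\le s)\ge1/4$.

Now $D_1(0)$ is the sum of the iid variables $X_n:=\mathbf 1\{u_n=1\}\psi(\eta_n)$, each of which vanishes with probability at least $1/2$. Thm. A.3 thus bounds $N\,\mathbb E\min\{1,X_1^2/s^2\}$ by an absolute constant. Let $\tilde X_n:=\mathbf 1\{u_n=0\}\psi(\eta_n+\frac14)$ be the summands of $D_0(-\frac14)$. The shift changes the noise density by a factor of at most $e^{1/2}$, so
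$$N\,\mathbb E\min\{1,\tilde X_1^2/s^2\}\le C_2$$
for an absolute constant $C_2$.

For $N\ge2C_2$, the event $A:=\{\max_n|\tilde X_n|\le s\}$ has probability at least $(1-C_2/N)^N\ge e^{-2C_2}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\sum_n|\tilde X_n|\ \Big|\ A\Big]\le2N\,\mathbb E\big[|\tilde X_1|\mathbf 1\{|\tilde X_1|\le s\}\big]\le2s\sqrt{C_2\bar n}.$$
Apply Markov's inequality and let $s\downarrow s_0$. This proves (B.6) with $C_3=4\sqrt{C_2}$ and $c_1=e^{-2C_2}/2$.

*Step 4: conclusion.* Take $\epsilon:=\min\{1/32,1/(128C_3)\}$. On the event in (B.6), the conditions (B.5) force $s_0>0$ and $F(s_0/2)\ge7/8$.

If $s_0>0$, then $\mathbb EF(s_0/2)<3/4$. Changing one sample changes $F$ by at most $2/d$, so the Efron–Stein inequality bounds its variance by $N/d^2$. Hence $\mathbb P(F(s_0/2)\ge7/8)\le64N/d^2$, which tends to zero because $p>2$.

For $N\ge N_0(p)$, we conclude that with probability at least $c_1/4$ no $\lambda$ has the small error assumed in Step 2. On that event $\inf_\lambda\mathscr R_p\ge\epsilon^p/(d+1)$. Choosing the example with the larger bound proves (i). ∎

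### B.3 Proof of Theorem 3.6(ii)

Write $\hat\alpha_{\ell,\lambda}=\bar\alpha+\zeta$. Here $\bar\alpha$ is the ridge solution for the noiseless labels $\mathbf g$, and $\zeta:=(\mathsf T^*\mathsf T+\lambda N)^{-1}\mathsf T^*\boldsymbol\eta$.

For each $u$, we have $T_u\zeta=\sum_nA_n\eta_n$ with $A_n:=T_u(\mathsf T^*\mathsf T+\lambda N)^{-1}T_n^*$. These operators satisfy
$$\sum_n\|A_n\|_{\mathrm{HS}}^2=\|T_u(\mathsf T^*\mathsf T+\lambda N)^{-1}\mathsf T^*\|_{\mathrm{HS}}^2\le(\lambda N)^{-1}.$$
By (A.1), $\mathbb E\|T_u\zeta\|^p\lesssim(\lambda N)^{-p/2}\le\lambda$.

Let $B^2:=4+\lambda^{-1}\|\mathbf g-\mathsf T\alpha^\star\|_{2,N}^2$. Since $\lambda\ge1/M$, Lem. 4.1 gives $\mathbb EB^{2p}\lesssim1$. Comparing $\bar\alpha$ with $\alpha^\star$ shows that
$$\|\mathbf g-\mathsf T\bar\alpha\|_{2,N}^2+\lambda\|\bar\alpha\|_M^2\le\lambda B^2 .$$
Thus $\beta:=\bar\alpha-\alpha^\star$ satisfies $\|\beta\|_M\le2B$ and $\|\mathsf T\beta\|_{2,N}^2\le4\lambda B^2$. Since $\|T_n\beta\|\le2B$, it follows that $\|\mathsf T\beta\|_{p,N}^p\le\lambda(2B)^p$.

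By Prop. 4.5 and the Cauchy–Schwarz inequality, $\mathbb E\|\Phi(\cdot\,;\beta)\|_{L^p_\nu}^p\lesssim\lambda+\varepsilon_N\lesssim\lambda$. Finally, $\mathbb E\,\mathscr R_p(\alpha^\star;\mathcal G)\lesssim M^{-p/2}\le\lambda$. ∎

### B.4 Proof of Theorem 3.8

It suffices to prove
$$\mathbb E\|\tilde{\mathbf y}-\mathbf g\|_{p,N}^p\lesssim\varepsilon_N.\tag{B.7}$$
Indeed, optimality gives $\|\mathsf T(\tilde\alpha-\alpha^\star)\|_{p,N}\le2\|\tilde{\mathbf y}-\mathsf T\alpha^\star\|_{p,N}$. Lem. 4.1 and Prop. 4.5 then yield the theorem.

*Decomposition.* The map $\sigma_t$ is 1-Lipschitz and moves each point by at most $t$. Hence
$$\|\sigma_t(a+\xi)-a\|\le2\min\{\|a\|,t\}+(\|\xi\|-t)_+ .$$
Let $P_-$ be the spectral projection of $\mathsf K$ for $[0,2^{j_0})$, and define
$$S_n^2:=\sum_{j=j_0}^{J-1}2^{-j}\|(P_j\mathbf g)_n\|^2,\qquad W_n:=\min\Big\{1,\sum_{j=j_0}^{J-1}\min\{2^{j/2}S_n,t_j\}\Big\}.$$
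Since $\|\mathcal G(u_n)\|\le1$ and $t_J=0$,
$$\|\tilde y_n-\mathcal G(u_n)\|\le\min\{2,\|(P_-\mathbf g)_n\|\}+2W_n+\sum_{j=j_0}^J\big(\|(P_j\boldsymbol\eta)_n\|-t_j\big)_+ .\tag{B.8}$$

*The first term.* Lem. 4.1, applied to the auxiliary features, gives $\mathbf g=\mathsf T'\alpha'+r$ with $\|\alpha'\|_{M'}\le2$ and $\mathbb E\|r\|^2\lesssim N/M'\le2^{j_0}$. The singular value decomposition of $\mathsf T'$ shows that
$$\|P_-\mathsf T'\alpha'\|^2\le4\cdot2^{j_0},\qquad\sum_{j=j_0}^{J-1}2^{-j}\|P_j\mathsf T'\alpha'\|^2\le8 .$$
Therefore $\mathbb E\|P_-\mathbf g\|^2\lesssim N\varepsilon_N$ and $\mathbb E\sum_nS_n^2\lesssim1$. Since $\min\{2,x\}^p\lesssim x^2$, the first term of (B.8) contributes $O(\varepsilon_N)$ to (B.7).

*The second term.* Put $z_n:=\max\{1,2^JS_n\}$ and $l_n:=1+\log_2z_n$. Since $4^J\le4N$, we have $\mathbb E\frac1N\sum_nz_n^2\lesssim1$. Substituting $i=J-j$ and splitting the sum at $2^i=z_n/\sqrt{l_n}$ gives
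$$W_n\lesssim2^{-J/2}\sum_{i\ge1}\min\big\{2^{-i/2}z_n,\sqrt{i2^i}\big\}\lesssim N^{-1/4}z_n^{1/2}l_n^{1/4}.$$
If $p<4$, then $W_n^p\lesssim N^{-p/4}z_n^2$. If $p\ge4$, then $W_n^p\le W_n^4\lesssim z_n^2N^{-1}\log N$, where for $z_n>N$ we use $W_n\le1$. In both cases the contribution is $O(\varepsilon_N)$.

*The third term.* Condition on the inputs and features. Since $P_j\preceq2^{-j}\mathsf K$ and $\operatorname{tr}\mathsf K_{nn}\le1$, the blocks of the projection $P_j$ satisfy
$$\sum_{n'}\|(P_j)_{nn'}\|_{\mathrm{HS}}^2=\operatorname{tr}(P_j)_{nn}\le2^{-j},\qquad\|(P_j)_{nn'}\|\le2^{-j}.$$
Apply Thm. A.1 with $v=2^{1-j}$, $b=2^{-j}$ and $x=2p(J-j)$. Because $J-j\le\log N\le2^j$, we have $\sqrt{2vx}+2bx\le t_j$. Hence $\mathbb P(\|(P_j\boldsymbol\eta)_n\|>t_j)\le2e^{-2p(J-j)}$.

By (A.1) with $q=2p$ and the Cauchy–Schwarz inequality, the $j$-th summand in (B.8) has $L^p$ norm $O(2^{-j/2}e^{-(J-j)})$. These norms sum to $O(2^{-J/2})=O(N^{-1/4})$. This proves (B.7). ∎

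## C Proofs for Section 4

### C.1 Proof of Lemma 4.1

Write $\mathcal G_{\mathcal H}=\mathbb E_\theta[a(\theta)\varphi(\cdot\,;\theta)]$ with $\mathbb Ea^2\le1$. For $t=1,\dots,M$, set
$$\alpha^{(t)}_m:=a(\theta_m)\mathbf 1\{a(\theta_m)^2\le M/t\}.$$
Let $t^\star$ be the least $t$ with $\|\alpha^{(t)}\|_M\le2$. It exists because $t=M$ qualifies. Put $\alpha^\star:=\alpha^{(t^\star)}$.

The variables $t(\alpha_m^{(t)})^2/M$ are independent and lie in $[0,1]$. Their sum is $t\|\alpha^{(t)}\|_M^2$ and has mean at most $t$. Chernoff's bound gives $\mathbb P(\|\alpha^{(t)}\|_M>2)\le e^{(e-1)t-4t}\le e^{-2t}$. Hence $\mathbb P(t^\star=t)\le e^{-2(t-1)}$.

The bias of $\Phi(u;\alpha^{(t)})$ has norm at most $\mathbb E[|a|\mathbf 1\{a^2>M/t\}]\le\sqrt{t/M}$. By Thm. A.1, its centered moment of order $2q$ is at most $C_q(M^{-q}+M^{1-2q}M^{q-1})$. So its error has $2q$-th moment at most $C_q(t/M)^q$. By the Cauchy–Schwarz inequality,
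$$\mathbb E\|\mathcal G_{\mathcal H}(u)-\Phi(u;\alpha^\star)\|^q\le C_q\sum_{t\ge1}(t/M)^{q/2}e^{-(t-1)}\le C_q'M^{-q/2}.\qquad∎$$

### C.2 Proof of Lemma 4.2

Apply Thm. A.2(ii), rescaled to radius four, to the norm of Lem. A.4. The distances $d_k:=\operatorname{dist}_*(\beta,\mathcal B_k)$ satisfy $\sum_k2^kd_k^2\lesssim1$. Put $a_h:=h^2/L_h$. Let $k(h)$ be the least $k$ with $4d_k^2\le a_h$, and let $b_h$ be a nearest point of $\mathcal B_{k(h)}$.

The vectors $e_n:=T_n(\beta-b_h)$ satisfy $\sum_n\exp(L_h\|e_n\|^2/h^2)\le2N$. Since $x\le e^{L_h(x^2-1)}$ for $x\ge1$,
$$\sum_n\|e_n\|\mathbf 1\{\|e_n\|>h\}\le2hNe^{-L_h}\le h^{-3}.$$

The numbers $a_h$ grow geometrically, because $a_{2h}/a_h\ge4/(1+4\log2)>1$. If $k(h)=k\ge1$, then $a_h<4d_{k-1}^2$. So the sum of $a_h$ over all such levels is $O(d_{k-1}^2)$. The levels with $k(h)=0$ contribute $O(1)$. Therefore
$$\sum_h2^{k(h)}a_h\lesssim1+\sum_{k\ge1}2^kd_{k-1}^2\lesssim1.\qquad∎$$

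The factor four in the choice of $k(h)$ leaves slack, so the same sets work for all operators in a neighborhood of $(T_n)_n$. By separability, they can be chosen constant on the cells of a countable Borel partition. This makes the choice of $\mathcal C$ measurable.

### C.3 Proof of Proposition 4.4

(i) Condition on the inputs and features. For a unit vector $w$ and $|t|\le1$,
$$\mathbb Ee^{t\langle w,\eta_n\rangle}\le1+t^2\,\mathbb E\big[e^{\|\eta_n\|}-1-\|\eta_n\|\big]\le e^{t^2}.$$
Chernoff's bound with $t=\pm h/4$ shows that $\boldsymbol\eta$ violates a given constraint (4.3) with probability at most $2e^{-x_k}$. The total probability of a violation is at most
$$2|\Lambda|N^{-2}\sum_{k\ge0}(2/e^2)^{2^k}\le1/N .$$

(ii) Let $v:=\mathsf T\beta$ and fix $h\in\Lambda$. Take $I$ and $w_n$ from Def. 4.3 with $b=b_h$. Put $R_h:=\sum_n\|r_n\|\mathbf 1\{\|r_n\|>h\}$. The first bound in (4.2) gives
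$$\sum_{n\in I}\langle w_n,v_n\rangle\ge2h|I|-h^{-3}.$$
Since $v-r\in2\mathcal C$, we also have
$$\sum_{n\in I}\langle w_n,v_n\rangle\le\frac{h|I|}2+\frac{8x_{k(h)}}h+h|I|+R_h .$$
Together these bound $|I|$. If $\|v_n\|>4h$, then either $n\in I$ or $\|T_n(\beta-b_h)\|>h$. By (4.2), the latter happens for at most $h^{-4}$ indices. Hence
$$\#\{n:\|v_n\|>4h\}\le3h^{-4}+16x_{k(h)}h^{-2}+2R_h/h .$$

Insert this into (4.1), and use the second bound in (4.2). We obtain
$$\sum_n\|v_n\|^p\lesssim N^{1-p/4}+\sum_hh^{p-4}+\max_hh^{p-4}L_h+\log N\sum_hh^{p-2}+\sum_hh^{p-1}R_h .$$
The second and third terms are $O(N^{1-p/4})$ if $p<4$, and $O(\log N)$ if $p\ge4$. The fourth is $O(\log N)$ because $p>2$. The last is at most $2\sum_n\|r_n\|^p$. Dividing by $N$ proves the claim. ∎

### C.4 Proof of Proposition 4.5

We use the ghost-sample argument of margin theory [1] at each level. Condition on the features. For a constant $C_0=C_0(p)$ fixed below, let
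$$Z:=\sup_{\|\beta\|_M\le1}\Big(\|\Phi(\cdot\,;\beta)\|_{L^p_\nu}^p-C_0\|\mathsf T\beta\|_{p,N}^p\Big)\in[0,1].$$
By homogeneity, it suffices to bound $\mathbb EZ^2$. Define $Z'\in[0,1]$ by replacing $\nu$ with the empirical measure of an independent sample $u_1',\dots,u_N'$. Jensen's inequality gives $\mathbb EZ^2\le\mathbb E(Z')^2$.

Condition also on the unordered pairs $\{u_n,u_n'\}$, so that only their independent uniform orderings remain random. By Thm. A.2(i) and Lem. A.4, the unit ball has an $h$-net for the seminorm $\max_n\max\{\|T_{u_n}\cdot\|,\|T_{u_n'}\cdot\|\}$ with log-cardinality $O(h^{-2}\log N)$. For a net point $b$, set
$$X_n:=\mathbf 1\{\|T_{u_n'}b\|>2h\}-3\cdot\mathbf 1\{\|T_{u_n}b\|>2h\}.$$
Each $X_n$ is identically $0$, identically $-2$, or uniform on $\{1,-3\}$. In every case $\mathbb Ee^{X_n/2}\le1$, so $\mathbb P(\sum_nX_n>x)\le e^{-x/2}$.

Take a union bound over net points and levels. With probability at least $1-N^{-2}$, all $\|\beta\|_M\le1$ and $h\in\Lambda$ satisfy
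$$\#\{n:\|T_{u_n'}\beta\|>3h\}\le3\,\#\{n:\|T_{u_n}\beta\|>h\}+Ch^{-2}\log N .$$
Multiply by $h^p/N$ and sum over $h$. Use (4.1), together with $\sum_hh^p\mathbf 1\{x>h\}\le2x^p$ and $\sum_hh^{p-2}\lesssim1$. For $C_0$ large enough, this gives $Z'\lesssim\varepsilon_N$ on the same event. Hence $\mathbb E(Z')^2\lesssim\varepsilon_N^2+N^{-2}\lesssim\varepsilon_N^2$. ∎
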